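\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\boldsymbol S}
\newcommand{\Rb}{\boldsymbol R}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{\textsf{On the worst-case closed-loop poles of ADMM-based MPC}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
This paper determines how slowly a linear system can converge under model predictive control (MPC) with $M$ ADMM iterations per time step. For the scheme of Schulze Darup and Book with the shift-LQR warm start, we first show that the poles at the origin lie in an explicit disk of radius less than one. This disk is independent of the horizon $N$, the penalty parameter $\rho$, and $M$. We then bound the poles added by the optimizer independently of the system. Their worst-case modulus is $1-\Theta(1/N)$ for every $M$, and we find it exactly for $M=1$. Finally, we derive a robustness guarantee that is uniform in $N$, $\rho$, and $M$, and a sharp bound on the closed-loop cost.

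\section{Introduction}

Model predictive control (MPC) obtains each input from a finite-horizon optimal control problem. For linear models, quadratic costs, and box constraints, this problem is a quadratic program (QP). The alternating direction method of multipliers (ADMM) suits such QPs because an iteration needs only a linear solve and a clipping operation \cite{Jerez}. On small or fast hardware, however, few iterations fit into one sampling period. The solver then hands its unfinished iterate to the next time step and becomes a dynamical system coupled to the plant. Such schemes are known as real-time iterations \cite{Diehl}.

The stability of this coupling has mainly been approached in two ways. One requires the optimizer to be fast relative to the plant \cite{Liao,Zanelli,DiGregorio}. For an ADMM scheme with active constraints, Srikanthan et al.\ \cite{Srikanthan} prove asymptotic stability in this way once the number of iterations exceeds a threshold. The other combines a shifted warm start with descent of the predicted cost \cite{Scokaert}. With relaxed barrier functions, it yields asymptotic stability for any number of iterations \cite{Feller}. Our starting point is the work of Schulze Darup and Book \cite{SB}. They show that a loop with $M$ ADMM iterations per step is linear near the origin, with a system matrix $\Sb_M$. Their stability result \cite[Prop.~6]{SB} states that, for $M=1$ and any linear warm start, \emph{some} penalty parameter $\rho>0$ makes $\Sb_M$ Schur stable. It gives neither a range for $\rho$ nor a decay rate.

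In this paper, we locate the eigenvalues of $\Sb_M$ for all parameters. For arbitrary warm starts, we obtain an explicit stabilizing range of $\rho$ for every $M$. Our main result, Theorem~\ref{thm:main}, concerns the shift-LQR warm start of \cite{SB}. The nonzero eigenvalues then split into poles of the linear quadratic regulator (LQR) and \emph{optimizer poles}. All of them have modulus at most $\sqrt{1-1/g}$, where $g$ is an $H_\infty$ norm of the LQR loop and does not involve $N$, $\rho$, or $M$. Moreover, for every system, the optimizer poles have modulus at most $\sqrt{1-1/(3N-2)}$. For $M=1$, the best system-independent bound is an explicit number $\lambda_N$, with $\lambda_2=1/4$ and $\lambda_3=\sqrt3/4$. Theorem~\ref{thm:sharp} supplies the matching examples.

Schur stability alone could be derived from the descent argument of \cite{Scokaert,Feller}. The contribution here lies in the uniform rates and their sharpness, for which we know of no counterpart. Like \cite[Prop.~6]{SB}, these results concern the regime in which no projection is active. Several tools are borrowed. Parametrizing inputs around the LQR is classical \cite{Rossiter} and underlies the horizon-independent spectral bounds for QP Hessians in \cite{McInerney}. Exponential weights along the horizon are standard in sensitivity analysis \cite{Gruene}. Lemma~\ref{lem:structure} contains special cases of Hansen's inequality \cite{Hansen} and of von Neumann-type inequalities for nilpotent contractions \cite{Haagerup,Badea}, which we prove directly.

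Section~\ref{sec:background} recalls the control scheme, and Section~\ref{sec:model} reduces its linear dynamics. We bound the poles in Section~\ref{sec:poles} and construct worst cases in Section~\ref{sec:worst}. Sections~\ref{sec:robust} and~\ref{sec:cost} treat robustness and cost. Section~\ref{sec:design} discusses other warm starts and an example, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\spr$ for the spectral radius, and $^*$ for the conjugate transpose. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. Blocks of stacked vectors are numbered from $0$.

\section{Background on real-time ADMM for linear MPC}
\label{sec:background}

We use the setup of \cite{SB}. The system is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad x(0)=x_0,
\end{equation}
and the constraint sets $\mathcal X\subset\R^n$ and $\mathcal U\subset\R^m$ are boxes with the origin in their interior. The stage cost is $\ell(x,u):=x^\top Qx+u^\top Ru$.

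\begin{assum}\label{ass}
The pair $(A,B)$ is stabilizable, $R\succ0$, $Q\succeq 0$, and $(A,Q^{1/2})$ is detectable.
\end{assum}

Let $P\succeq0$ solve the associated discrete-time algebraic Riccati equation, and set
$$
W:=2(R+B^\top PB),\qquad K:=-2W^{-1}B^\top PA,\qquad S:=A+BK .
$$
Then $S$ is Schur stable, and
\begin{equation}\label{eq:square}
\ell(x,u)+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\tfrac12(u-Kx)^\top W(u-Kx).
\end{equation}
A \emph{plan} is a vector $z\in\R^q$, $q:=N(n+m)$, made of the stages $(\hat u(i),\hat x(i+1))$ for $i=0,\dots,N-1$. Let $\mathcal E(x)$ be the affine set of plans that obey \eqref{eq:sys} with $\hat x(0)=x$. With $\mathcal Z:=(\mathcal U\times\mathcal X)^N$ and $H:=2\diag(R,Q,\dots,R,Q,R,P)$, MPC minimizes $\frac12z^\top Hz+x^\top Qx$ over $\mathcal E(x)\cap\mathcal Z$. The real-time scheme instead performs $M\ge1$ iterations
\begin{subequations}\label{eq:admm}
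\begin{align}
y^{(j+1)}&:=\arg\min_{y\in\mathcal E(x)}\ \tfrac12y^\top Hy+\tfrac\rho2\|y-z^{(j)}+\mu^{(j)}/\rho\|^2,\label{eq:y}\\
z^{(j+1)}&:=\operatorname{proj}_{\mathcal Z}\big(y^{(j+1)}+\mu^{(j)}/\rho\big),\label{eq:z}\\
\mu^{(j+1)}&:=\mu^{(j)}+\rho\,(y^{(j+1)}-z^{(j+1)})
\end{align}
\end{subequations}
at $x=x(k)$. It applies the first input $u(k):=C_uz^{(M)}(k)$ of the resulting plan and sets
$$
z^{(0)}(k+1):=D_zz^{(M)}(k),\qquad \mu^{(0)}(k+1):=D_\mu\mu^{(M)}(k).
$$

Three updates are proposed in \cite{SB}. The \emph{copy} update is $D_z=D_\mu=I$. The \emph{shift-zero} and \emph{shift-LQR} updates drop the first stage of $z$ and append $(0,A\hat x(N))$ and $(K\hat x(N),S\hat x(N))$, respectively. Both use $D_\mu=D_{\rm s}$, which drops the first stage and appends zeros. We denote the shift-LQR matrix $D_z$ by $D_K$.

The closed loop is continuous in the augmented state $(x,z^{(0)},\mu^{(0)})\in\R^{n+2q}$. A projection \eqref{eq:z} is \emph{inactive} if its argument lies in $\mathcal Z$. In that case $\mu^{(j+1)}=0$. Near the augmented origin all projections are inactive, and the loop is linear. Its system matrix is $\Sb_M$ \cite[Eq.~(36)]{SB}.

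\section{A reduced model for the linear dynamics}
\label{sec:model}

Every plan in $\mathcal E(x)$ results from inputs $\hat u(i)=K\hat x(i)+W^{-1/2}c_i$ for a unique $c=(c_0,\dots,c_{N-1})\in\R^{Nm}$. We write this plan as $\Lambda x+\Phi c$. Summing \eqref{eq:square} along it shows that its cost is $x^\top Px+\frac12\|c\|^2$. Hence
\begin{equation}\label{eq:orth}
\Phi^\top H\Phi=I,\qquad\Phi^\top H\Lambda=0,\qquad\Lambda^\top H\Lambda=2(P-Q).
\end{equation}
Let $Jc:=(c_1,\dots,c_{N-1},0)$ and $B_cc:=BW^{-1/2}c_0$. Then $\|J\|\le1$ and $J^N=0$. Applying the first input of $\Lambda x+\Phi c$ leads to the state $Sx+B_cc$, and
\begin{equation}\label{eq:shift}
D_K(\Lambda x+\Phi c)=\Lambda(Sx+B_cc)+\Phi Jc,\qquad \Phi J^\top=D_{\rm s}^\top\Phi .
\end{equation}
The second identity says that delaying $c$ by one step delays the plan $\Phi c$ by one stage. We further define
$$
\Gamma:=\Phi^\top\Phi\succ0,\qquad\Phi^+:=\Gamma^{-1}\Phi^\top,\qquad Y:=(\rho\Gamma)^{-1},\qquad T:=(I+Y)^{-1}.
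$$

\begin{prop}\label{prop:model}
Let $\rho>0$, $M\ge1$, $D_z\in\R^{q\times q}$, and $\Delta:=\Phi^+(D_z-D_K)$. Then
$$
\det(\lambda I-\Sb_M)=\lambda^{2q-Nm}\det(\lambda I-\Rb_M),\qquad
\Rb_M:=\begin{pmatrix}S&B_c\\T^M\Delta\Lambda&T^M(J+\Delta\Phi)\end{pmatrix}.
$$
\end{prop}

\begin{proof}
Let $\mu^{(j)}=0$ and write $y^{(j+1)}=\Lambda x+\Phi c$. By \eqref{eq:orth}, the optimality condition of \eqref{eq:y} is $c+\rho\Phi^\top(\Lambda x+\Phi c-z^{(j)})=0$, that is, $c=T\Phi^+(z^{(j)}-\Lambda x)$. With $\mu^{(0)}=0$ and inactive projections, we thus have
\begin{equation}\label{eq:iter}
z^{(j)}=\Lambda x+\Phi T^j\Phi^+(z^{(0)}-\Lambda x),\qquad j\ge1 .
\end{equation}
The last $q$ rows of $\Sb_M$ vanish because $\mu^{(M)}=0$. The diagonal block acting on $(x,z^{(0)})$ is $\Psi_2\Psi_1$, where
$$
\Psi_1(x,z):=\big(x,\,T^M\Phi^+(z-\Lambda x)\big),\qquad\Psi_2(x,c):=\big(Sx+B_cc,\,D_z(\Lambda x+\Phi c)\big).
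$$
By \eqref{eq:shift}, $\Psi_1\Psi_2=\Rb_M$. The characteristic polynomials of $\Psi_2\Psi_1$ and $\Psi_1\Psi_2$ differ by the factor $\lambda^{q-Nm}$.
\end{proof}

So $\Sb_M$ has at least $2Nn+Nm$ zero eigenvalues, which is $n$ more than in \cite[Prop.~4]{SB}. The following corollary contains \cite[Prop.~6]{SB}.

\begin{cor}\label{cor:any}
Let $M\ge1$, let $D_z$ be arbitrary, and let
$$
\beta:=\max_{|\lambda|=1}\big\|J+\Delta\big(\Phi+\Lambda(\lambda I-S)^{-1}B_c\big)\big\| .
$$
Then $\Sb_M$ is Schur stable for every $\rho>0$ with $\rho\|\Gamma\|(\beta^{1/M}-1)<1$.
\end{cor}

\begin{proof}
Since $\|T\|=\rho\|\Gamma\|/(1+\rho\|\Gamma\|)$, the condition means $\|T\|^M\beta<1$. An eigenvector $(x,c)$ of $\Rb_M$ with $|\lambda|\ge1$ has $x=(\lambda I-S)^{-1}B_cc$ and therefore $c\ne0$. The second block row and the maximum principle on $|\lambda|\ge1$ give $\|c\|\le\|T\|^M\beta\|c\|$, a contradiction.
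\end{proof}

\section{Closed-loop poles around the augmented origin}
\label{sec:poles}

For $D_z=D_K$, we have $\Delta=0$, so $\Rb_M$ is block triangular. We call the eigenvalues of $T^MJ$ the optimizer poles. The obvious bound $\|T\|^M$ on their modulus tends to one as $\rho\to\infty$. Our bounds use two other quantities.

The first depends only on the LQR loop. For $\sigma\in(0,1]$, let
$$
g(\sigma):=\max_{\zeta\in\mathbb C,\,|\zeta|\le\sigma}\left\|\begin{pmatrix}K\\I\end{pmatrix}(I-\zeta S)^{-1}\right\|\ \ge1 .
$$
We call $\sigma\in(0,1)$ \emph{admissible} if $(1-\sigma^2)g(\sigma)\le1$.

The second depends only on $N$. Define $\alpha_j>0$ by $\sqrt{1-\zeta}=1-\sum_{j\ge1}\alpha_j\zeta^j$, so that $\alpha_1=\frac12$, $\alpha_2=\frac18$, $\alpha_3=\frac1{16}$, and so on. For $\lambda>0$, let $\Omega_N(\lambda)$ be the symmetric $N\times N$ matrix with zero diagonal and off-diagonal entries $\alpha_{|i-j|}\lambda^{-|i-j|}$. For $N\ge2$, its largest eigenvalue decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ grows, by the Perron--Frobenius theorem. Let $\lambda_N$ be the point where this eigenvalue equals $2$, and let $\lambda_1:=0$. For example, $\lambda_2=1/4$, $\lambda_3=\sqrt3/4$, and $\lambda_5\approx0.626$.

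\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $D_z=D_K$, and let $N\ge1$, $M\ge1$, and $\rho>0$ be arbitrary. Then
\begin{equation}\label{eq:split}
\det(\lambda I-\Sb_M)=\lambda^{2q-Nm}\det(\lambda I-S)\det(\lambda I-T^MJ),
\end{equation}
and the following bounds hold.
\begin{enumerate}
\item[(i)] $\spr(\Sb_M)\le\sigma$ for every admissible $\sigma$. In particular, $\spr(\Sb_M)\le\sqrt{1-1/g(1)}$.
\item[(ii)] $\spr(T^MJ)\le\sqrt{1-1/(3N-2)}$.
\item[(iii)] If $M=1$, then $\spr(TJ)\le\lambda_N$.
\end{enumerate}
\end{thm}

The proof rests on two lemmas. The first provides a norm in which the shift contracts and no ADMM iteration expands. For $\sigma\in(0,1)$, let $\Theta:=\diag(I_m,\sigma^{-2}I_m,\dots,\sigma^{-2(N-1)}I_m)$ and $\|c\|_\sigma^2:=c^\top\Theta c$. For a plan $z$, let
$$
|z|_\sigma^2:=\sum_{i=0}^{N-1}\sigma^{-2i}\|\hat u(i)\|^2+\sum_{i=1}^{N}\sigma^{-2i}\|\hat x(i)\|^2 .
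$$

\begin{lem}\label{lem:weight}
Let $\sigma\in(0,1)$ and $z=\Lambda w+\Phi c$ with $w\in\R^n$. Then
\begin{equation}\label{eq:weight}
(\Phi\Theta c)^\top z\ \ge\ |z|_\sigma\Big(\big(1-(1-\sigma^2)g(\sigma)\big)|z|_\sigma-g(\sigma)\|w\|\Big).
\end{equation}
If $\sigma$ is admissible, then $\|Jc\|_\sigma\le\sigma\|c\|_\sigma$, and $\|Tc\|_\sigma\le\|c\|_\sigma$ for every $\rho>0$.
\end{lem}

\begin{proof}
Let $\hat u(i),\hat x(i)$ be the components of $z$, with $\hat x(0)=w$. Let $\tilde u(i),\tilde x(i)$ be those of $\Phi\Theta c$, with $\tilde x(0)=0$. Define $\eta_i:=\sigma^i\tilde x(i)-\sigma^{-i}\hat x(i)$. The two plans are driven by $c_i$ and $\sigma^{-2i}c_i$, respectively. Hence $\eta_0=-w$ and
$$
\eta_{i+1}=\sigma S\eta_i-(1-\sigma^2)\sigma^{-(i+1)}\hat x(i+1),\qquad
\sigma^i\tilde u(i)=\sigma^{-i}\hat u(i)+K\eta_i .
$$
It follows that
$$
(\Phi\Theta c)^\top z=|z|_\sigma^2+\sum_{i=0}^{N-1}(K\eta_i)^\top\sigma^{-i}\hat u(i)+\sum_{i=1}^N\eta_i^\top\sigma^{-i}\hat x(i).
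$$
The sequence $(K\eta_i,\eta_i)$ is the output of a filter with transfer function $\binom KI(I-\zeta\sigma S)^{-1}$. By Parseval's identity, this filter has $\ell_2$ gain $g(\sigma)$. Its input consists of $-w$ followed by the vectors $-(1-\sigma^2)\sigma^{-i}\hat x(i)$ and has norm at most $\|w\|+(1-\sigma^2)|z|_\sigma$. The Cauchy--Schwarz inequality now gives \eqref{eq:weight}.

Let $\sigma$ be admissible. With $w=0$, \eqref{eq:weight} shows that $v^\top\Theta\Gamma v\ge0$ for all $v\in\R^{Nm}$. For $v:=c-Tc$, we have $Tc=\rho\Gamma v$ and therefore
$$
\|c\|_\sigma^2=\|Tc\|_\sigma^2+\|v\|_\sigma^2+2\rho\,v^\top\Theta\Gamma v\ge\|Tc\|_\sigma^2 .
$$
The bound for $J$ is immediate from the definition of $\Theta$.
\end{proof}

The second lemma concerns the property
\begin{equation}\label{eq:stein}
J^\top XJ\preceq X
\end{equation}
of a matrix $X\succ0$. This property is equivalent to $JX^{-1}J^\top\preceq X^{-1}$, since both inequalities mean $\|X^{1/2}JX^{-1/2}\|\le1$.

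\begin{lem}\label{lem:structure}
The matrix $Y$ satisfies \eqref{eq:stein}. Moreover, every real $X\succ0$ satisfying \eqref{eq:stein} has the following properties.
\begin{enumerate}
\item[(a)] For each $s>0$, the matrix $X(sI+X)^{-1}$ satisfies \eqref{eq:stein}.
\item[(b)] If $F=\sum_{i=0}^{N-1}f_iJ^i$ with $f_i\in\mathbb C$ and $F+F^*\succeq0$, then $\Re(c^*XFc)\ge0$ for all $c\in\mathbb C^{Nm}$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:shift}, $\|\Phi J^\top c\|\le\|\Phi c\|$. Thus $J\Gamma J^\top\preceq\Gamma$, which is \eqref{eq:stein} for $Y$.

For (a), note that $v^\top X(sI+X)^{-1}v=\min_a\big(\|v-a\|^2+a^\top Xa/s\big)$. If $a$ is the minimizer for $v$, then $Ja$ is a candidate for $Jv$ whose value is no larger.

For (b), let $G:=X-J^\top XJ\succeq0$, so that $X=\sum_{j=0}^{N-1}(J^j)^\top GJ^j$. Set $a_j:=G^{1/2}J^jc$, which vanishes for $j\ge N$, and let $a:=(a_0,\dots,a_{N-1})$. Write $F=F_0\otimes I_m$ with $F_0\in\mathbb C^{N\times N}$. Then $F_0+F_0^*\succeq0$ and
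$$
c^*XFc=\sum_{j}\sum_if_i\,a_j^*a_{j+i}=a^*(F_0\otimes I_{Nm})\,a .
$$
The right-hand side has nonnegative real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation \eqref{eq:split} is Proposition~\ref{prop:model} with $\Delta=0$.

\emph{(i)} Let $\sigma$ be admissible. Lemma~\ref{lem:weight} gives $\spr(T^MJ)\le\sigma$. Testing the definition of $g$ with a dominant eigenvector of $S$ yields
\begin{equation}\label{eq:gS}
g(\sigma)\ge\frac1{1-\sigma\spr(S)} ,
\end{equation}
so admissibility also implies $\spr(S)\le\sigma$. Finally, $g(\sigma)\le g(1)$ shows that every $\sigma\in(0,1)$ with $\sigma^2\ge1-1/g(1)$ is admissible.

\emph{(ii)} Let $U:=T^M=(I+Y)^{-M}$, $\bar U:=I-U$, and $Y_M:=MY(I+MY)^{-1}$. For $t>0$,
$$
\frac{Mt}{1+Mt}\le1-(1+t)^{-M}\le\min\{1,Mt\}\le\frac{2Mt}{1+Mt}.
$$
Hence $Y_M\preceq\bar U\preceq2Y_M$. By Lemma~\ref{lem:structure}(a) with $s=1/M$, the matrix $Y_M$ satisfies \eqref{eq:stein}. Using also $\bar U\preceq I-U^2$, we obtain for all $j\ge1$ and $c\in\mathbb C^{Nm}$
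\begin{equation}\label{eq:diss}
(J^jc)^*\bar U(J^jc)\le2(Jc)^*Y_M(Jc)\le2(Jc)^*\bar U(Jc)\le2\big(\|c\|^2-\|UJc\|^2\big).
\end{equation}
We now compare $UJ$ with the pure shift. The vectors $d_j:=(UJ)^jc-J^jc$ satisfy $d_0=0$ and $d_{j+1}=UJd_j-\bar UJ^{j+1}c$. In an orthonormal eigenbasis of $U$, convexity of the square gives $\|Ua-\bar Ub\|^2\le a^*Ua+b^*\bar Ub$ for all $a,b$. Therefore
$$
\|d_{j+1}\|^2\le\|d_j\|^2+(J^{j+1}c)^*\bar U(J^{j+1}c).
$$
Summing over $j$ and using $J^N=0$ and \eqref{eq:diss}, we find
$$
\|(UJ)^Nc\|^2\le2(N-1)\big(\|c\|^2-\|UJc\|^2\big).
$$
For an eigenvalue $\lambda$ of $UJ$, let $\delta:=1-|\lambda|^2\in[0,1]$. Bernoulli's inequality gives $1-N\delta\le(1-\delta)^N\le2(N-1)\delta$, that is, $\delta\ge1/(3N-2)$.

\emph{(iii)} For $N=1$, we have $J=0$. For $N\ge2$ and $\lambda\in\mathbb C\setminus\{0\}$, define
\begin{equation}\label{eq:F}
F(\lambda):=I-\sum_{j=1}^{N-1}\alpha_j(J/\lambda)^j .
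\end{equation}
This matrix is invertible, and $J^N=0$ implies $F(\lambda)^2=I-J/\lambda$. It is similar to $F(|\lambda|)$ by the unitary matrix with diagonal blocks $(\lambda/|\lambda|)^iI_m$. Moreover,
$$
F(|\lambda|)+F(|\lambda|)^\top=\big(2I-\Omega_N(|\lambda|)\big)\otimes I_m .
$$
Suppose that $TJc=\lambda c$ with $c\ne0$ and $|\lambda|>\lambda_N$. Then $F:=F(\lambda)$ satisfies $F+F^*\succ0$, and the eigenvalue equation reads $Yc+F^2c=0$. Multiplying by $(Fc)^*$ yields
$$
0=\Re(c^*YFc)+\tfrac12(Fc)^*(F+F^*)(Fc).
$$
The first term is nonnegative by Lemma~\ref{lem:structure}(b), and the second is positive. This is a contradiction.
\end{proof}

\section{Worst-case systems}
\label{sec:worst}

We next show that the optimizer poles can be as slow as Theorem~\ref{thm:main} permits, even if the LQR is deadbeat.

\begin{thm}\label{thm:sharp}
Let $D_z=D_K$.
\begin{enumerate}
\item[(i)] For all $N\ge2$, $M\ge1$, and $\epsilon>0$, there exist $\rho>0$ and data $(A,B,Q,R)$ satisfying Assumption~\ref{ass} such that $m=1$, $S$ is nilpotent, and $\spr(T^MJ)\ge\lambda_N-\epsilon$. Moreover, $\lambda_N\ge(N-1)/(N+2)$.
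\item[(ii)] Let $n=m=1$, $A=a\in(0,1)$, $B=b\ne0$, $Q=0$, and $R=\frac12$. The smallest admissible $\sigma$ is $a$. For $M=1$, the supremum of $\spr(TJ)$ over $b$, $N$, and $\rho$ is also $a$.
\end{enumerate}
\end{thm}

Consequently, the supremum of $\spr(T^MJ)$ over all systems, weights, and $\rho$ equals $\lambda_N$ for $M=1$. For every $M$, it lies between $1-3/(N+2)$ and $1-1/(6N-4)$. The proof uses the fact that \eqref{eq:stein} is, up to closure, the only restriction on $Y$.

\begin{lem}\label{lem:realize}
Let $X\in\R^{N\times N}$ be positive definite and satisfy \eqref{eq:stein} with $m=1$. Then $X$ is a limit of matrices $(\rho\Gamma)^{-1}$ that belong to single-input systems with $Q=0$, $R=\frac12$, and nilpotent $A=S$.
\end{lem}

\begin{proof}
For $\rho>0$, let $\tilde\Gamma:=(\rho X)^{-1}+2\diag(N,N-1,\dots,1)$. Then $\tilde\Gamma-J\tilde\Gamma J^\top\succeq2I$. With $e$ the last unit vector in $\R^N$, there is thus an invertible $\Xi$ such that
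\begin{equation}\label{eq:realize}
\tilde\Gamma-J\tilde\Gamma J^\top=ee^\top+\Xi^\top\Xi .
\end{equation}
Choose $A:=\Xi J\Xi^{-1}$ and $B:=\Xi e$. Since $A$ is nilpotent, Assumption~\ref{ass} holds, and $P=0$, $K=0$, $W=1$. The last stage of $\Phi c$ is $(e^\top c,\Xi c)$. By \eqref{eq:shift}, its squared norm equals $\|\Phi c\|^2-\|\Phi J^\top c\|^2$. So $\Gamma$ also solves \eqref{eq:realize}. The solution is unique because $J$ is nilpotent. Hence $\Gamma=\tilde\Gamma$, and $(\rho\Gamma)^{-1}\to X$ as $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{(i)} Let $m=1$ and $F:=F(\lambda_N)$ as in \eqref{eq:F}. By the definition of $\lambda_N$, there is a $c\ne0$ with $(F+F^\top)Fc=0$. Set $X_1:=F^\top F\succ0$. Then
$$
(I+X_1-J/\lambda_N)c=(F^2+F^\top F)c=0,
$$
so $\lambda_N$ is an eigenvalue of $(I+X_1)^{-1}J$. Since $F$ commutes with $J$ and $\|J\|\le1$, the matrix $X_1$ satisfies \eqref{eq:stein}. The same holds for $X:=(I+X_1)^{1/M}-I\succ0$. For $M\ge2$, this follows from Lemma~\ref{lem:structure}(a) and the identity
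$$
(1+t)^{1/M}-1=\frac{\sin(\pi/M)}\pi\int_0^\infty\frac{s^{1/M}}{1+s}\,\frac t{1+s+t}\,ds,\qquad t\ge0 .
$$
Now $(I+X)^{-M}J=(I+X_1)^{-1}J$. Lemma~\ref{lem:realize} and the continuity of eigenvalues prove the first claim.

For the second claim, let $\tau:=3/(N-1)$ and $\lambda:=1/(1+\tau)=(N-1)/(N+2)$. Let $\mathbf 1$ be the all-ones vector, and let $p$ be the coefficient of $\zeta^{N-1}$ in $(1-\zeta)^{-3/2}$. Comparing coefficients of $\zeta^{N-1}$ in $\sqrt{1-\zeta}\,(1-\zeta)^{-2}$ and in $\frac\zeta2(1-\zeta)^{-1/2}(1-\zeta)^{-2}$ gives
$$
N-\sum_{j=1}^{N-1}\alpha_j(N-j)=p,\qquad\sum_{j=1}^{N-1}j\alpha_j(N-j)=\frac{N-1}3\,p .
$$
Since $\lambda^{-j}\ge1+j\tau$, we obtain $\mathbf 1^\top F(\lambda)\mathbf 1\le p\,(1-\tau(N-1)/3)=0$. Thus $2I-\Omega_N(\lambda)$ is not positive definite, which means $\lambda\le\lambda_N$.

\emph{(ii)} Here $K=0$, $W=1$, and $g(\sigma)=1/(1-\sigma a)$. So $\sigma$ is admissible exactly if $\sigma\ge a$, and Theorem~\ref{thm:main}(i) gives $\spr(TJ)\le a$.

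For the converse, note that $\Gamma=I+b^2G^{-1}$ with $G:=(I-aJ^\top)(I-aJ)$. Let $\gamma:=1/(1-a^2)$ and $\rho:=1/(\gamma b^2)$. Then $Y\to\gamma G$ as $b\to\infty$. For $\lambda>0$, the tridiagonal matrix $I+\gamma G-J/\lambda$ is diagonally similar to a symmetric one. The latter has diagonal entries at most $2\gamma$ and off-diagonal entries $-\nu$, where $\nu^2=\gamma a(\gamma a+1/\lambda)$. Its smallest eigenvalue is therefore at most $2\gamma-2\nu\cos(\pi/(N+1))$.

Fix $\lambda<a$. Then $\nu>\gamma$, so this eigenvalue is negative for large $N$. For such an $N$, it becomes positive as $\lambda\to\infty$. It thus vanishes at some $\lambda'>\lambda$, and $\lambda'$ is an eigenvalue of $(I+\gamma G)^{-1}J$. Hence $\spr(TJ)>\lambda$ for large $b$.
\end{proof}

\begin{rem}
The choice $Q=0$ only simplifies the formulas. In both constructions $A$ is Schur stable, so $P\to0$ as $Q\to0$. The lower bounds on the optimizer poles are therefore also approached with $Q\succ0$.
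\end{rem}

\section{Robustness and domain of attraction}
\label{sec:robust}

A pole bound does not by itself exclude transients that grow with the horizon. Lemma~\ref{lem:weight} excludes them as well, even under disturbances and time-varying ADMM parameters. We call $z^{(0)}(0)=\mu^{(0)}(0)=0$ a \emph{cold start}, and we let $\bar d$ be the smallest modulus of the bounds defining $\mathcal X$ and $\mathcal U$.

\begin{prop}\label{prop:robust}
Let $\sigma\in(0,1)$ satisfy $(1-\sigma^2)g(\sigma)<1$. There is a constant $C$, depending only on $(A,B,Q,R)$ and $\sigma$, with the following property. Apply the shift-LQR scheme with a cold start to $x(k+1)=Ax(k)+Bu(k)+w(k)$, using any $N\ge1$ and any sequences $\rho(k)>0$ and $M(k)\ge1$. Let
$$
\omega(k):=\sigma^k\|x_0\|+\sum_{i=0}^{k-1}\sigma^{k-1-i}\|w(i)\| .
$$
If $C\omega(k)\le\bar d$ for all $k$, then all projections are inactive, all constraints hold, and $\|x(k)\|\le C\omega(k)$ and $\|z^{(j)}(k)\|\le C\omega(k)$ for $1\le j\le M(k)$.
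\end{prop}

\begin{proof}
It suffices to prove the two estimates for the scheme without projections. They place every iterate in $\mathcal Z$, so the two schemes coincide by induction.

For $w\in\R^n$, let $v:=-\Phi^+\Lambda w$. The plan $z=\Lambda w+\Phi v$ satisfies $\Phi^\top z=0$. Hence \eqref{eq:weight} gives $|z|_\sigma\le g(\sigma)\|w\|/(1-(1-\sigma^2)g(\sigma))$. Since $v_i=W^{1/2}(\hat u(i)-K\hat x(i))$, it follows that $\|\Phi^+\Lambda w\|_\sigma\le C_1\|w\|$ with $C_1$ independent of $N$.

Write $z^{(j)}(k)=\Lambda x(k)+\Phi c^{(j)}(k)$ for $j\ge1$, and let $c(k):=c^{(M(k))}(k)$. Set $w(-1):=x_0$ and $c(-1):=0$. By \eqref{eq:shift} and \eqref{eq:iter},
\begin{equation}\label{eq:crec}
c^{(j)}(k)=T(k)^j\big(Jc(k-1)-\Phi^+\Lambda w(k-1)\big),
\end{equation}
where $T(k)$ belongs to $\rho(k)$. Lemma~\ref{lem:weight} and induction yield $\|c^{(j)}(k)\|\le\|c^{(j)}(k)\|_\sigma\le C_1\omega(k)$. Furthermore,
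$$
x(k)=\sum_{i=0}^kS^{k-i}\big(w(i-1)+B_cc(i-1)\big).
$$
Using $\|w(i-1)\|\le\omega(i)$ and $\omega(i)\le\sigma^{i-k}\omega(k)$ for $i\le k$, we obtain
$$
\|x(k)\|\le\big(1+C_1\|BW^{-1/2}\|/\sigma\big)\sum_{l=0}^\infty\sigma^{-l}\|S^l\|\ \omega(k).
$$
The series converges, because \eqref{eq:gS} and the hypothesis imply $\spr(S)<\sigma$. Finally, $\|\Lambda\|\le g(1)$ and $\|\Phi\|\le\|W^{-1/2}\|+g(1)\|BW^{-1/2}\|$ for all $N$, which bounds $z^{(j)}(k)$.
\end{proof}

Theorem~\ref{thm:main} also has a consequence for active constraints, obtained from the usual shifting argument \cite{Diehl}. Let $\mathcal T$ be the set of states from which the LQR satisfies all constraints forever.

\begin{cor}\label{cor:doa}
For the shift-LQR scheme applied to \eqref{eq:sys} with any $\rho>0$ and $M\ge1$, the domain of attraction of the augmented origin is open. It contains every $(x,z^\star,\mu^\star)$ for which $(z^\star,\mu^\star)$ is a primal-dual solution of the QP at $x$ with $\hat x(N)\in\mathcal T$.
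\end{cor}

\begin{proof}
Openness follows from continuity and local asymptotic stability. Write $z^\star=\Lambda x+\Phi c$. Optimality means that $z^\star\in\mathcal Z$, that $\mu^\star$ is in the normal cone of $\mathcal Z$ at $z^\star$, and that $c+\Phi^\top\mu^\star=0$. Such a pair is a fixed point of \eqref{eq:admm}.

The update preserves these conditions. The appended stage is feasible, ends in $\mathcal T$, and has a zero multiplier. Moreover, \eqref{eq:shift} gives $Jc+\Phi^\top D_{\rm s}\mu^\star=J(c+\Phi^\top\mu^\star)=0$. After $N$ steps, $c$ and $\mu$ vanish, and the loop follows the LQR to the origin.
\end{proof}

\section{Cost-to-go after a cold start}
\label{sec:cost}

In the linear regime, \cite[Prop.~9]{SB} expresses the closed-loop cost through a Lyapunov equation. We compare this cost with the unconstrained optimum $x_0^\top Px_0$, which no controller can undercut. The argument is of Kantorovich type (cf.\ \cite{Marshall}).

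\begin{prop}\label{prop:cost}
Let $h_-I\preceq H\preceq h_+I$ with $0<h_-<h_+$. Apply the shift-LQR scheme with a cold start to \eqref{eq:sys}, and let $x_0$ be such that all projections are inactive. Then
$$
\sum_{k=0}^\infty\ell(x(k),u(k))\le(1+\varepsilon)\,x_0^\top Px_0,\qquad
\varepsilon:=\max_{h\in[h_-,h_+]}\Big(\frac\rho{\rho+h}\Big)^{2M}\frac{(h-h_-)(h_+-h)}{h_-h_+}.
$$
For all $\rho$, $M$, and $h_\pm$, no smaller constant is valid for all systems and horizons. With $\kappa:=h_+/h_-$, we always have $1+\varepsilon\le(\kappa+1)^2/(4\kappa)$.
\end{prop}

\begin{proof}
By \eqref{eq:square} and $x(k)\to0$, the cost equals $x_0^\top Px_0+\frac12\sum_k\|c_0(k)\|^2$. From \eqref{eq:crec}, we have $\|c(k+1)\|^2\le\|c(k)\|^2-\|c_0(k)\|^2$ and $c(0)=-T^M\Phi^+\Lambda x_0$. So the excess cost is at most $\frac12\|c(0)\|^2$.

Let $O:=H^{1/2}\Phi$ and $v:=H^{1/2}\Lambda x_0$. By \eqref{eq:orth}, $O^\top O=I$, $O^\top v=0$, and $\|v\|^2=2x_0^\top(P-Q)x_0$. Moreover, $\Gamma=O^\top H^{-1}O$ and $\Phi^\top\Lambda x_0=Ev$ with $E:=O^\top H^{-1}(I-OO^\top)$. Compressing the inequality $(h_-^{-1}I-H^{-1})(H^{-1}-h_+^{-1}I)\succeq0$ with $O$ gives
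$$
EE^\top=O^\top H^{-2}O-\Gamma^2\preceq(h_-^{-1}I-\Gamma)(\Gamma-h_+^{-1}I).
$$
The eigenvalues of $\Gamma$ have the form $1/h$ with $h\in[h_-,h_+]$. Hence $\|T^M\Gamma^{-1}E\|^2\le\varepsilon$, and $\frac12\|c(0)\|^2\le\varepsilon\,x_0^\top(P-Q)x_0$. This proves the bound. The estimate in terms of $\kappa$ follows from $(h-h_-)(h_+-h)\le(h_+-h_-)^2/4$.

For sharpness, let $n=m=N=1$, $R=h_-/2$, and $P=h_+/2$. Choose $B$ such that $1/\Gamma=(h_-+B^2h_+)/(1+B^2)$ is a maximizer in the definition of $\varepsilon$. For any $Q\in(0,P)$, the Riccati equation holds if $A^2=(P-Q)(R+B^2P)/(PR)$. Now $J=0$, $H=\diag(h_-,h_+)$, and $v$ spans the orthogonal complement of the range of $O$. So the estimates leading to the excess cost $\varepsilon(P-Q)x_0^2$ are equalities. The cost ratio is $1+\varepsilon(1-Q/P)$, and it remains to let $Q\to0$.
\end{proof}

\section{Design parameters and an example}
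\label{sec:design}

Theorem~\ref{thm:main} does not extend to the other two updates of \cite{SB}. To see this, fix $N$ and $M$ and let $\rho\to\infty$, so that $T\to I$.

For the shift-zero update, the limit of $\Rb_M$ executes the stored inputs and pads them with zeros. In the coordinates $(x,\hat u(0),\dots,\hat u(N-1))$, it is block triangular with diagonal blocks $A$ and $J$. Thus $\Sb_M$ is unstable for large $\rho$ whenever $\spr(A)>1$.

For the copy update, the limit of $\Rb_M$ keeps $c+\Phi^+\Lambda x$ constant. Its spectrum therefore contains that of $S-B_c\Phi^+\Lambda$. This matrix maps $x$ to the component $\hat x(1)$ of the plan of least norm in $\mathcal E(x)$. For the scalar system with $A=2$, it tends to $2$ as $B\to0$. So $\Sb_M$ is unstable for small $B\neq0$ and large $\rho$. For both updates, some restriction on $\rho$ as in Corollary~\ref{cor:any} is necessary.

We finally evaluate the bounds for the double integrator in \cite{SB}, where
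$$
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0.5\\1\end{pmatrix},\qquad Q=I,\qquad R=0.1 .
$$
Here $K\approx-(0.617\ \ 1.270)$, and the LQR poles are approximately $0.29$ and $0.13$. The Neumann series gives $g(1)\le\sum_{i\ge0}\|\binom KIS^i\|<3.6$. Hence the shift-LQR scheme has $\spr(\Sb_M)<0.85$ for all $N$, $\rho$, and $M$. For $N=5$ and $M=1$, Theorem~\ref{thm:main}(iii) improves this to $\spr(\Sb_1)\le\lambda_5<0.63$ for all $\rho$. In \cite{SB}, Schur stability for this update was checked numerically for nine pairs $(\rho,M)$.

\section{Conclusions and outlook}
\label{sec:conclusions}

With the shift-LQR warm start, real-time ADMM has a local decay rate that no choice of horizon, penalty parameter, or iteration count can destroy. The same holds for its tolerance of small disturbances. Over all systems, the slowest optimizer pole has modulus $1-\Theta(1/N)$, and the worst case is exactly $\lambda_N$ for one iteration per step. This replaces the existence statement of \cite[Prop.~6]{SB} by explicit bounds with matching examples.

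Two questions remain open. First, for $M\ge2$, we have determined the worst-case distance of the optimizer poles from the unit circle only up to a constant factor. Second, Corollary~\ref{cor:doa} does not quantify how large an initialization error is tolerated while constraints are active. Since the projection onto a box is nonexpansive in every diagonally weighted norm, weighted estimates like Lemma~\ref{lem:weight} may be useful there too.

\end{document}
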